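# Nearly Tight Bounds on Black-Box Counting of Linear Regions with Lazy Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear regions of a rectifier network with $n$ hidden units correspond to the 0–1 solutions of a Mixed-Integer Linear Program (MILP). The `MIPBound` algorithm of Serra and Ramalingam estimates their number by adding cuts on the binary variables while a solver runs. We study how accurate any such method can be when it sees the network only through the solver, and the solver may return any feasible solution.

Our first contribution is an algorithm with two cuts and exponentially large coefficients. With $T$ solver calls, for $T$ between a constant and $\sqrt n$, it estimates the logarithm of the number of solutions within $O(\sqrt n/T)$. With polynomially many cuts, the worst-case error of `MIPBound` on general formulations is $\Omega(n/\log n)$.

Our second contribution is an almost matching limit. With $T$ calls and $m$ arbitrary cuts at a time, the error is $\Omega(\sqrt{n/\log(m+1)}/T)-O(\log(mn))$, even on networks with two hidden layers and $O(mn^3)$ inputs in the unit box. Hence, with polynomially many cuts, estimating the count within a constant factor takes $\sqrt n$ calls up to logarithmic factors.

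## 1 Introduction

A network of Rectified Linear Units (ReLUs) computes an affine function wherever its set of active units stays the same. The number of these linear regions is a common measure of expressiveness (Montúfar et al. 2014). For a trained network, the regions can be listed with an MILP that has one binary variable per unit (Serra, Tjandraatmadja, and Ramalingam 2018), but there may be exponentially many.

Serra and Ramalingam (2020) proposed estimating the logarithm of that number instead. Their `MIPBound` algorithm waits for the solver to find a solution, adds random parity constraints as lazy cuts, and continues until no solution is left. All the work happens within a few solver calls, and no variable is added to the formulation. We ask how far this design can be taken if the parity constraints are replaced with the best possible cuts.

### 1.1 Counting and Solver Calls

Approximate counting by hashing goes back to Stockmeyer (1983). In his query model, the solutions may be intersected with any set, and $\Theta(\log n)$ feasibility tests are needed for a constant-factor estimate. Chakraborty et al. (2023) extended the lower bound, up to a factor of $\log\log n$, to solvers that also return a solution.

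Practical methods restrict the sets. `MIPBound` builds on the short parity constraints of Gomes, Sabharwal, and Selman (2006), and later work quantifies how much sparsity hashing can tolerate (Ermon et al. 2014; Meel and Akshay 2020). Ermon et al. (2013) compare MILP encodings of parity constraints. Barvinok and Samorodnitsky (2007) use random linear objectives instead, which estimate the logarithm of the count within a constant factor for exponentially large families of $k$-sets.

We are not aware of an earlier limit that covers arbitrary linear cuts and exceeds the logarithmic bounds above. A separate line of work gives conditional hardness results for counting regions in polynomial time without a solver (Stargalla, Hertrich, and Reichman 2025).

### 1.2 Polyhedra and the Hypercube

Two results on the hypercube are closest to our proofs. Kane (2014) showed that an intersection of $m\ge2$ halfspaces has average sensitivity $O(\sqrt{n\log m})$. O'Donnell, Servedio, and Tan (2019) derived related anticoncentration bounds for polytopes. We extend Kane's argument from edges to entire subcubes.

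Barvinok and Samorodnitsky (2007), following Talagrand (1994), showed that under logistic weights the expected largest weight in a set $X\subseteq\{0,1\}^n$ is at least $\ln|X|$. We adapt their induction to count the *distinct* weights in a prescribed interval.

### 1.3 Contributions of This Paper

We consider methods that access the formulation only through a solver and add cuts only on its $n$ binary variables. They must be correct whichever feasible solutions the solver returns. Section 3 makes this model precise.

(i) We introduce `GapBound`, which uses two cuts at a time. It gives a probabilistic lower bound on any nonempty 0–1 solution set. With $T$ calls, for $T$ between a constant and $24\sqrt n$, the bound is within $O(\sqrt n/T)$ bits of the truth. See Theorem 2.

(ii) We construct rectifier networks on which no method in this model does much better, even if it is adaptive and uses arbitrary real coefficients. With $m\ge 2$ cuts at a time, the error of `GapBound` can be improved by a factor of at most $O(\sqrt{\log m})$, until it reaches $O(\log(mn))$ bits. See Theorem 6 and Corollary 7.

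The results are asymptotic, and we have not optimized the constants.

## 2 Preliminaries and Notations

We consider feedforward ReLU networks with $n$ hidden units whose input ranges over a unit box. A unit is *active* on an input if its output is positive. It is *stably active* or *stably inactive* if its state is the same on the whole box. The *activation pattern* of an input is the vector $z\in\{0,1\}^n$ indicating the active units.

As in Serra and Ramalingam (2020), linear regions are identified with the patterns that occur. We write $S$ for the set of these patterns, $N=|S|$, and $\eta=\log_2N$. They call $\eta$ the Minimum Activation Pattern Size (MAPS). We use the same symbols for the nonempty set of values that the binary variables take in any MILP.

A *restriction* is a vector $\rho\in\{0,1,*\}^q$. Its subcube $\mathcal C(\rho)$ consists of the 0–1 vectors obtained by filling in the stars. Its *corner* $\rho^\circ$ is obtained by filling them with zeros. In a *$p$-random restriction*, each coordinate is independently a star with probability $p$ and a uniform bit otherwise.

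## 3 Counting and Lazy Cuts

A *query* is a polyhedron $P\subseteq\mathbb R^n$ given by at most $m$ linear inequalities. The solver either returns a point of $S\cap P$ of its own choice, called an *incumbent*, or reports that there is none.

An *$(m,T)$-counter* is a randomized adaptive algorithm that accesses $S$ only through queries and receives at most $T$ reports of infeasibility. Incumbents and computation are free. The counter has *error* $\Delta$ if its output is within $\Delta$ of $\eta$ with probability at least $2/3$, for every $S$ under consideration and every choice of incumbents.

A solver call with lazy cuts is a sequence of shrinking queries that ends in one report of infeasibility, so $T$ counts solver calls. Optimizing a linear objective is also one call. It uses one additional inequality, which is tightened after each incumbent.

`MIPBound` fits this model, with $2^{k-1}$ canonical cuts (Balas and Jeroslow 1972) for each parity constraint of size $k\ge3$. A standard example shows the cost of small $k$. Let $S$ be a subcube of dimension $\lfloor n/2k\rfloor$. A random parity constraint avoids every free variable with probability at least $1/2$, and so it removes all of $S$ with probability at least $1/4$.

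By Markov's inequality, most calls survive $j$ constraints with probability at most $2(3/4)^j$. Since `MIPBound` requires such a majority, it certifies only $O(1)$ bits, however many calls it makes. Polynomially many cuts force $k=O(\log n)$, and its error is then $\Omega(n/\log n)$.

## 4 Approximation with Two Cuts

Our algorithm draws a random hyperplane and measures the gap to the nearest solution on one side. Let $Q=2^n+1$, $R=\lceil6\sqrt n\rceil$, and $I=\{-2R,\dots,2R\}$, so that $24\sqrt n\le|I|\le29\sqrt n$. We draw the following independently:

- integers $w_1,\dots,w_n$ with $\Pr[w_i=j]=2^{-|j|}/3$, which have mean 0 and variance 4;
- integers $\xi_1,\dots,\xi_n$, uniform on $[-2^{n-1},2^{n-1}]$;
- integers $t\in I$ and $r\in\{0,\dots,Q-1\}$, both uniform.

They define the affine function
$$\ell(z)=(Qw+\xi)\cdot z-Qt-r. \tag{1}$$

**Algorithm 1.** `GapBound` computes a lower bound on $\eta$ with confidence $1-\alpha$.

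```
Γ ← ∞
repeat T times
    draw ℓ as in (1)
    γ ← Q
    while the solver finds z ∈ S with 0 ≤ ℓ(z) ≤ γ − 1
        Γ ← min{Γ, ℓ(z) + 1}
        γ ← (ℓ(z) + 1) / 2
return η̂ = max{0, log₂( α·Q·|I| / (T·Γ) )}
```

The `while` loop is one solver call with at most $n+1$ incumbents. To analyze it, divide by $Q$ with remainder:
$$\xi\cdot z-r=Q\,c(z)+e(z),\qquad 0\le e(z)<Q .$$
Then
$$\ell(z)=Q\,\big(w\cdot z+c(z)-t\big)+e(z). \tag{2}$$

The remainder $e$ is a classical modular hash function (Carter and Wegman 1979; Impagliazzo and Naor 1996), and its smallest value on $S$ is about $Q/N$. The cuts in Algorithm 1 do not select on the remainder alone, so $t$ serves as a guess for the quotient. The weights $w$ spread out the quotients and make a correct guess more likely.

**Lemma 1.** *Let $X\subseteq\{0,1\}^n$ be nonempty, and fix any integers $c(z)$ with $|c(z)|\le R$ for $z\in X$. Let $V(X)=\{w\cdot z+c(z):z\in X\}$. Then*
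$$\mathbb E_w\,|V(X)\cap I|\ \ge\ \min\left\{\frac{|I|}{16},\ \frac{\log_2|X|}{24}\right\}.$$

The proof is in Appendix A.

**Theorem 2.** *Let $S\subseteq\{0,1\}^n$ be nonempty and $0<\alpha\le1/2$. `GapBound` is a $(2,T)$-counter with $\Pr[\hat\eta>\eta]\le\alpha$. If $32\ln(1/\alpha)\le T\le24\sqrt n$, then also*
$$\Pr\left[\hat\eta<\eta-1700\,\frac{\sqrt n}{T}\ln\frac1\alpha\right]\le\alpha .$$

*Proof.* The offset $Qt+r$ is uniform on $Q|I|$ consecutive integers. For each $z$ and each $\gamma>0$, we therefore have $1\le\ell(z)+1\le\gamma$ with probability at most $\gamma/(Q|I|)$. If $\hat\eta>\eta$, then $\Gamma<\alpha Q|I|/(TN)$. A union bound over the $N$ solutions and the $T$ calls gives the first claim.

For the second claim, let $s=48|I|\ln(1/\alpha)/T\ge2$. We may assume $N\ge2^{s+2}$, since otherwise $\hat\eta\ge0$ is already accurate enough. Consider one call, and let
$$\gamma_0=\lceil2^{s+2}Q/N\rceil\le Q,\qquad Y=\{z\in S:e(z)<\gamma_0\},\qquad \nu=N\gamma_0/Q\ge2^{s+2}.$$

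Given $\xi$, each $e(z)$ is uniform because $r$ is. For $z\ne z'$, the difference $e(z)-e(z')$ depends only on $\xi$ modulo $Q$, and it is uniform modulo $Q$ because $z-z'$ has an entry $\pm1$. Hence the remainders are pairwise independent, and $|Y|$ has mean $\nu$ and variance at most $\nu$. By Chebyshev's inequality, $|Y|\ge\nu/2$ with probability at least $1-4/\nu\ge3/4$.

If $|c(z)|>R$, then $|\xi\cdot z|\ge Q(R-1)$. The variance of $\xi\cdot z$ is at most $nQ^2/12$, and $e(z)$ is independent of $\xi$. Therefore
$$\mathbb E\,\big|\{z\in Y:|c(z)|>R\}\big|\le\frac{\nu n}{12(R-1)^2}, \tag{3}$$
which is at most $\nu/300$. By Markov's inequality, this set has more than $\nu/4$ elements with probability less than $1/4$. Hence $X=\{z\in Y:|c(z)|\le R\}$ has at least $\nu/4\ge2^s$ elements with probability at least $1/2$.

The set $X$ and the offsets $c(z)$ are independent of $w$ and $t$. By Lemma 1,
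$$\Pr[t\in V(X)]\ge\frac12\min\left\{\frac1{16},\frac{s}{24|I|}\right\}\ge\frac{\ln(1/\alpha)}{T}.$$
So, with probability at least $1-\alpha$, some call has $t\in V(X)$. By (2), that call has a solution $z^*$ with $0\le\ell(z^*)<\gamma_0$. Its last incumbent $z$ satisfies $(\ell(z)+1)/2<\ell(z^*)+1$, and thus $\Gamma<2\gamma_0\le2^{s+4}Q/N$. Since $T\le|I|$,
$$\eta-\hat\eta\le s+4+\log_2\frac1\alpha\le56\,\frac{|I|}{T}\ln\frac1\alpha\le1700\,\frac{\sqrt n}{T}\ln\frac1\alpha. \qquad\blacksquare$$

With $T$ of order $\sqrt n$, the error is a constant number of bits. It can then be made as small as desired, as shown in Appendix B.

**Proposition 3.** *For $0<\varepsilon\le1/2$ and large $n$, a counter with $m=O(\varepsilon^{-2})$ and $T=O(\sqrt{n/\varepsilon})$ estimates $N$ within a factor $1\pm\varepsilon$ with probability at least $2/3$.*

## 5 Analytical Limit for Arbitrary Cuts

To show that little more is possible, we hide a large subcube of patterns next to one of polynomially many ordinary patterns. The solver returns ordinary patterns whenever it can. To notice the subcube, a query must then exclude all of them and still touch the subcube.

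We say that a polyhedron $P$ *exposes* a restriction $\rho$ if $P$ meets $\mathcal C(\rho)$ but does not contain $\rho^\circ$.

**Lemma 4.** *Let $P\subseteq\mathbb R^q$ be given by at most $m$ inequalities, and let $p\le1/2$. Then $P$ exposes a $p$-random restriction with probability at most $3p\sqrt{2q\ln(m+1)}$.*

The bound is linear in the expected dimension $pq$ of the subcube, although the subcube has exponentially many points. The proof is in Appendix C.

Next we need networks in which no other unit gives the subcube away. Suppose that we have a restriction $\rho_u\in\{0,1,*\}^q$ for each $u\in\{0,1\}^d$. Let $B$ be the set of pairs $(u,y)$ such that, for some $0\le\tau\le q$, the vector $y$ agrees with $\rho_u^\circ$ on its first $\tau$ coordinates and is zero on the rest.

**Lemma 5.** *There are networks $\mathcal N$ and $\mathcal N_u$, for $u\in\{0,1\}^d$, with $2^d+q$ inputs and two hidden layers of widths $d+q$ and $q$. The same $q$ units are stably active in all of them. On the other $d+q$ units, the set of patterns is $B$ for $\mathcal N$, and $B\cup(\{u\}\times\mathcal C(\rho_u))$ for $\mathcal N_u$.*

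The construction is in Appendix D.

**Theorem 6.** *Let $n,m,T$ be positive integers such that*
$$\kappa:=\frac1{700\,T}\sqrt{\frac n{\ln(m+1)}}\ \ge\ \log_2(2mn^4).$$
*There are a network $\mathcal N$ and a nonempty family $\{\mathcal N_u\}_{u\in U}$, each with two hidden layers, $n$ hidden units, and at most $3mn^3$ inputs, with the following properties.*

(a) *The MAPS of $\mathcal N$ is at most $\log_2(2mn^4)$, and the MAPS of each $\mathcal N_u$ is at least $\kappa$.*

(b) *For a suitable choice of incumbents, every $(m,T)$-counter runs identically on $\mathcal N$ and $\mathcal N_u$ with probability at least $18/19$, over its random bits and a uniform $u\in U$.*

*Consequently, every $(m,T)$-counter has error at least $\frac12\big(\kappa-\log_2(2mn^4)\big)$ on such networks.*

*Proof.* Since $\kappa\ge1$, we have $n\ge700^2T^2\ln2$. In particular, $n\ge800T^2$ and $n>2^{18}$, so the hypothesis gives $\kappa\ge73$. Let
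$$q=\lfloor n/3\rfloor,\qquad d=\lceil\log_2(mn^3)\rceil,\qquad p=\frac1{120\,T\sqrt{2q\ln(m+1)}} .$$
From $q\ge n/4$ we obtain $pq\ge2\kappa$. Hence $d\le\kappa\le q$ and $d+2q\le n$.

We first choose the restrictions, by the usual uniform convergence argument (Vapnik and Chervonenkis 1971). Draw each $\rho_u$ as an independent $p$-random restriction. Say that $P\subseteq\mathbb R^{d+q}$ exposes $u$ if its slice $\{y:(u,y)\in P\}$ exposes $\rho_u$.

For a fixed $P$ with at most $m$ inequalities, these events are independent, and Lemma 4 bounds each of their probabilities by $1/(40T)$. By Hoeffding's inequality, $P$ exposes more than a fraction $1/(20T)$ of the indices with probability at most
$$\exp\big(-2^d/(800T^2)\big)\le e^{-mn^2}.$$

Exposure depends only on the 0–1 points of $P$. Halfspaces cut out at most $2^{j^2}$ subsets of $\{0,1\}^j$ for $j\ge2$ (Muroga 1971), so there are at most $2^{mn^2}$ cases. With probability greater than $1/2$, therefore:

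(A) every polyhedron with at most $m$ inequalities exposes at most a fraction $1/(20T)$ of the indices.

Let $U$ be the set of indices for which $\rho_u$ has at least $\kappa$ stars. By Chernoff's bound, each index lies outside $U$ with probability at most $e^{-\kappa/4}<1/40$. By Markov's inequality, with probability at least $1/2$:

(B) $|U|\ge\frac{19}{20}2^d$.

Fix restrictions that satisfy both (A) and (B). Take the networks of Lemma 5 and add stably inactive units until there are $n$ hidden units. They have $2^d+q\le3mn^3$ inputs. Part (a) follows from $|B|\le2^d(q+1)\le2mn^4$ and the definition of $U$.

For part (b), substitute the constant values of the stable units into each query, so that queries become polyhedra in $\mathbb R^{d+q}$. On every network, let the solver return the lexicographically first point of $B\cap P$ whenever there is one.

Fix the random bits of the counter and run it on $\mathcal N$. At most $T$ queries are reported infeasible, and they do not depend on $u$. The run on $\mathcal N_u$ is the same unless one of them meets $\{u\}\times\mathcal C(\rho_u)$. Such a query misses $B$, which contains $(u,\rho_u^\circ)$, and so it exposes $u$. By (A) and (B), this happens for at most a fraction $T\cdot\frac1{20T}\cdot\frac{20}{19}=\frac1{19}$ of $U$.

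Finally, suppose that a counter has a smaller error than stated. Then no output is correct for both $\mathcal N$ and $\mathcal N_u$. The counter is correct on $\mathcal N$ with probability at least $2/3$. By (b), it is wrong on some $\mathcal N_u$ with probability at least $2/3-1/19>1/3$, a contradiction. $\blacksquare$

Theorem 6 holds even if the counter knows the whole family and is only unaware of which member it faces. Combining it with Theorem 2 for $\alpha=1/6$ and with Proposition 3 gives the following.

**Corollary 7.** *The following hold both for networks with $n$ hidden units and unrestricted input dimension, and for general formulations with $n$ binary variables.*

(a) *If $m\ge2$ and $58\le T\le\sqrt{n/\ln(m+1)}\,\big/\,\big(1400\log_2(2mn^4)\big)$, the smallest error of an $(m,T)$-counter lies between*
$$\frac1{2800\,T}\sqrt{\frac n{\ln(m+1)}}\qquad\text{and}\qquad\frac{3100\sqrt n}{T}.$$
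*For constant $m$, it is $\Theta(\sqrt n/T)$.*

(b) *With polynomially many cuts, estimating $N$ within any fixed factor greater than 1 requires $\Omega(\sqrt n/\log^{3/2}n)$ calls, and $O(\sqrt n)$ calls suffice.*

(c) *With a constant number of calls, estimating $N$ within a constant factor requires $2^{\Omega(n^{1/3})}$ cuts.*

The restriction to the original variables is essential. If the quotient $c(z)$ may be added as one integer variable, then a single call can minimize $e(z)$ over $S$. By pairwise independence, $1+\min e(z)$ lies between $Q/(10N)$ and $11Q/N$ with probability at least $4/5$. This is the familiar minimum-hash estimator (Bar-Yossef et al. 2002). By Corollary 7(b), that one variable saves nearly $\sqrt n$ calls.

## 6 Conclusion

Within the design of `MIPBound`, the worst-case error with polynomially many cuts and a constant number of calls can be reduced from order $n/\log n$ to order $\sqrt n$. No choice of cuts reduces it below order $\sqrt{n/\log n}$. To go further, a method must add variables, cut on the continuous variables, read the weights, or control which solutions the solver returns. In particular, our networks are easy for a method that inspects their weights, and we make no claim about typical trained networks.

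Two questions remain open. One is whether the factor $\sqrt{\log m}$ in Corollary 7(a) can be removed. The other concerns precision. The coefficients of `GapBound` have about $n$ bits, which soon exceeds the range of floating-point solvers. Theorem 6 also applies to small coefficients, but we do not know whether its bound can be approached with them.

## Appendix A: Distinct Values of a Random Weighting

*Proof of Lemma 1.* For $Y\subseteq X$, let $f(Y)=\mathbb E|V(Y)\cap I|$. Assume $f(X)<|I|/16$, since otherwise we are done. The same bound then holds for every subset.

We show by induction that $2^{24f(Y)}\ge|Y|$ for nonempty $Y\subseteq X$. This is clear for singletons. Otherwise, split $Y$ into nonempty sets $Y_0$ and $Y_1$ according to the value of some coordinate $z_i$.

Condition on all weights except $w_i$. Then $V_0=V(Y_0)\cap I$ is fixed, and $V(Y_1)=V_1+w_i$ for a fixed finite nonempty set $V_1$. Let $\beta(v)=\Pr_{w_i}[v\in V_1+w_i]\in(0,1)$. By the distribution of $w_i$, both $\beta$ and $1-\beta$ change by a factor of at most 2 between consecutive integers. Define
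$$D_0=\sum_{v\in I\setminus V_0}\beta(v),\qquad D_1=\sum_{v\in V_0}\big(1-\beta(v)\big).$$
Averaging over the other weights gives $\mathbb ED_b=f(Y)-f(Y_b)$ for $b\in\{0,1\}$.

Let $\mathcal G$ be the event that both $V_0$ and $V_1\cap I$ differ from $\emptyset$ and from $I$. We bound the ways in which it can fail:

- Each of the two sets is empty with probability at most $4n/R^2\le1/9$, by Chebyshev's inequality applied to a single point.
- We have $\Pr[V_0=I]\le f(Y_0)/|I|\le1/16$.
- Since $\Pr[w_i=0]=1/3$, we have $\Pr[V_1\supseteq I]\le3f(Y_1)/|I|\le3/16$.

Hence $\Pr[\mathcal G]\ge1/2$. We claim that, on $\mathcal G$,
$$2^{-12D_0}+2^{-12D_1}\le1. \tag{4}$$

On $\mathcal G$, some point of $I$ has $\beta\ge1/3$ and some point has $1-\beta\ge1/3$. Replacing $V_0$ with $I\setminus V_0$ and $\beta$ with $1-\beta$ preserves these properties and exchanges $D_0$ and $D_1$. So we may assume $D_0\le D_1$. If $D_0\ge1/12$, then (4) is immediate.

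Otherwise $0<D_0<1/12$, and we let $h=\lfloor\log_2(1/(3D_0))\rfloor$. Walk in unit steps from a point of $I\setminus V_0$ to a point of $I$ with $\beta\ge1/3$. At the last point of the walk outside $V_0$, we have $\beta\le D_0$. After $j$ more steps, we have $\beta\le2^jD_0$. Thus the walk continues for at least $h$ steps, and the next $h$ points lie in $V_0$ and have $\beta\le1/3$.

It follows that $D_1\ge2h/3$, and so $2^{-12D_1}\le2^{-h}\le6D_0$. Moreover, $2^{-12D_0}\le1-6D_0$, because $2^{-x}\le1-x/2$ on $[0,1]$. This proves (4).

Now apply Jensen's inequality to (4) conditionally on $\mathcal G$, and use $\mathbb E[D_b\mid\mathcal G]\le2\,\mathbb ED_b$. We obtain $2^{-24\,\mathbb ED_0}+2^{-24\,\mathbb ED_1}\le1$. Therefore
$$2^{24f(Y)}\ge2^{24f(Y_0)}+2^{24f(Y_1)}\ge|Y_0|+|Y_1|=|Y|. \qquad\blacksquare$$

## Appendix B: From Constant Error to Relative Error

*Proof of Proposition 3.* Run `GapBound` with $\alpha=1/24$ and $T=\lfloor24\sqrt n\rfloor$. With probability at least $11/12$, the value $\hat N=2^{\hat\eta}$ satisfies $\hat N\le N\le C\hat N$ for an absolute constant $C$. Assume that it does, and let
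$$K=100/\varepsilon^2,\qquad\gamma=\min\{Q,\lceil KQ/\hat N\rceil\},\qquad\nu=N\gamma/Q\le2CK .$$

Draw new $\xi$ and $r$, and let $Y=\{z\in S:e(z)<\gamma\}$. Either $\gamma=Q$ and $|Y|=\nu$, or $\nu\ge K$. In both cases, $\big||Y|-\nu\big|\le\varepsilon\nu/2$ except with probability $1/25$.

Let $R'=\lceil3\sqrt{n/\varepsilon}\rceil+1$. For each integer $j$ with $|j|\le R'$, make one call with the cuts $0\le\xi\cdot z-r-Qj\le\gamma-1$. Remove each incumbent with the canonical cut that excludes only that point, and give up if more than $4CK$ points are found.

These calls list $X=\{z\in Y:|c(z)|\le R'\}$. By (3) with $R'$ in place of $R$, we have $\mathbb E|Y\setminus X|\le\varepsilon\nu/108$. So $|Y\setminus X|\le\varepsilon\nu/2$ except with probability $1/54$. The estimate $|X|Q/\gamma$ is thus within a factor $1\pm\varepsilon$ of $N$, except with probability $\frac1{12}+\frac1{25}+\frac1{54}<\frac13$. $\blacksquare$

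## Appendix C: Polyhedra and Random Subcubes

*Proof of Lemma 4.* Write $P=\{y:Ay\le b\}$ and $\Lambda=\sqrt{2q\ln(m+1)}$. A restriction *survives* an inequality if some point of its subcube satisfies that inequality. Let $G(\rho)=1$ if $\rho$ survives each inequality separately, and $G(\rho)=0$ otherwise. Let $H(p)$ be the mean of $G$ on a $p$-random restriction. Then $H(p)$ bounds the probability that $\mathcal C(\rho)$ meets $P$, and $H(0)$ is the fraction of 0–1 points in $P$.

Following Kane (2014), we charge each failure to the first inequality responsible. If $G(\rho)=0$, let $j(\rho)$ be the first inequality that $\rho$ does not survive. Let $s_i(\rho)$ be $1$, $-1$, or $0$ when $\rho_i$ is $1$, $0$, or $*$, respectively. Define
$$\psi_i(\rho)=\begin{cases}\operatorname{sgn}(A_{j(\rho),i})\,s_i(\rho)&\text{if }G(\rho)=0,\\0&\text{if }G(\rho)=1.\end{cases}$$

Fix $i$ and all other coordinates, and let $\rho^0,\rho^1,\rho^*$ be the three completions. For a bit $a$, note that $\psi_i(\rho^a)=1$ whenever $G(\rho^a)=0$ and $\rho^{1-a}$ survives inequality $j(\rho^a)$. Indeed, $a$ is then the value that makes the left-hand side of that inequality strictly larger. We claim that
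$$2G(\rho^*)-G(\rho^0)-G(\rho^1)\le\psi_i(\rho^0)+\psi_i(\rho^1). \tag{5}$$

Suppose first that $G(\rho^*)=1$. Every inequality is then survived by $\rho^0$ or by $\rho^1$. So $\psi_i(\rho^a)=1-G(\rho^a)$ for both bits, and (5) is an equality.

Suppose next that $G(\rho^*)=0$. Then $G$ vanishes on all three completions. If $j(\rho^0)=j(\rho^1)$, the two terms on the right cancel. Otherwise, the completion with the smaller index contributes $1$ and the other contributes at least $-1$. This proves (5).

The derivative $H'(p)$ is the sum over $i$ of the expectation of half the left-hand side of (5). Also, $\mathbb E\psi_i(\rho)=\frac{1-p}2\,\mathbb E[\psi_i(\rho^0)+\psi_i(\rho^1)]$. Hence
$$(1-p)H'(p)\le\mathbb E\sum_i\psi_i(\rho)\le\mathbb E\max\Big\{0,\ \max_j\sum_i\operatorname{sgn}(A_{ji})\,s_i(\rho)\Big\}\le\Lambda .$$
The last step is the standard bound for the maximum of $m+1$ variables whose moment generating functions are at most $e^{q\theta^2/2}$. Integrating gives $H(p)\le H(0)+2p\Lambda$ for $p\le1/2$.

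The coordinates of $\rho^\circ$ are independent bits with mean $(1-p)/2$. The relative entropy of $\rho^\circ$ with respect to the uniform distribution is therefore at most $qp^2$. By Pinsker's inequality, $\Pr[\rho^\circ\in P]\ge H(0)-p\Lambda$. Since $\rho^\circ\in\mathcal C(\rho)$, the probability of exposure is at most $H(p)-\Pr[\rho^\circ\in P]\le3p\Lambda$. $\blacksquare$

## Appendix D: Networks with a Hidden Subcube

*Proof of Lemma 5.* The inputs are $\lambda_u\in[0,1]$ for $u\in\{0,1\}^d$, and $v_1,\dots,v_q\in[0,1]$. The first layer has $d$ *selector* units with preactivations
$$\sigma_i=\sum_u(2u_i-1)\lambda_u .$$
Let $\hat u$ be their activation pattern. With $\operatorname{dist}$ denoting Hamming distance, we have
$$\phi:=d\sum_u\lambda_u-\sum_i|\sigma_i|=2\sum_u\operatorname{dist}(u,\hat u)\,\lambda_u\ \ge\ 2\sum_{u\ne\hat u}\lambda_u .$$

Let $\delta=1/(q+1)$. Unit $j$ of the second layer has preactivation
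$$g_j=\sum_ua_{uj}\lambda_u+\frac{\delta^2}3v_j-(q+2)\phi-j\delta .$$
In $\mathcal N$, the coefficient $a_{uj}$ is coordinate $j$ of $\rho_u^\circ$. The network $\mathcal N_{u^*}$ is the same, except that $a_{u^*j}=j\delta$ for every star $j$ of $\rho_{u^*}$. We call those $j$ the *special* units.

Since $|\sigma_i|=2\max\{0,\sigma_i\}-\sigma_i$, each $g_j$ is an affine function of the input plus a linear combination of the selector outputs. The other $q$ units of the first layer carry these affine functions, shifted by a constant that keeps them positive on the box. The second layer subtracts that constant.

*All the stated patterns occur.* Take $v=0$ and $\lambda_u=(\tau+\frac12)\delta$, with all other entries of $\lambda$ equal to zero. Then $\hat u=u$ and $\phi=0$, and unit $j$ is active exactly when $a_{uj}=1$ and $j\le\tau$. This gives all of $B$ in every network.

In $\mathcal N_{u^*}$, take instead $\lambda_{u^*}=1$ with all other entries of $\lambda$ equal to zero. Each special unit has $g_j=\delta^2v_j/3$, and every other unit follows $\rho_{u^*}$. Varying $v$ gives all of $\{u^*\}\times\mathcal C(\rho_{u^*})$.

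*No other pattern occurs.* For any input, write
$$g_j=a_{\hat uj}\lambda_{\hat u}-(q+2)\phi-j\delta+\zeta_j,\qquad0\le\zeta_j\le\frac\phi2+\frac{\delta^2}3 .$$
If unit $j$ is active, then
$$\Big(q+\frac32\Big)\phi<a_{\hat uj}\lambda_{\hat u}-j\delta+\frac{\delta^2}3. \tag{6}$$
There are three cases for an active unit $j$.

1. If $a_{\hat uj}=0$, the right-hand side of (6) is negative, which is impossible.
2. If $a_{\hat uj}=1$, then (6) gives $\phi<\delta$, and hence $\zeta_j<\delta$. Every $i<j$ with $a_{\hat ui}=1$ then has $g_i-g_j\ge\delta-\zeta_j>0$, and so is active too.
3. If $\hat u=u^*$ and $j$ is special, then (6) gives $1-\lambda_{\hat u}<\delta/3$ and $(q+2)\phi<2\delta^2/3$. Every $i$ with $a_{\hat ui}=1$ then has $g_i>1-\delta/3-2\delta^2/3-q\delta>0$.

If case 3 does not arise, cases 1 and 2 place the pattern in $B$. If it does, cases 1 and 3 place the pattern in $\{u^*\}\times\mathcal C(\rho_{u^*})$. $\blacksquare$
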